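# Armijo gradient descent on analytic functions: complexity below $\epsilon^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensaid [4] proved that gradient descent with an Armijo-like backtracking finds an $\epsilon$-stationary point of a radially unbounded analytic function in $\mathcal O(\epsilon^{-1})$ iterations. We keep the gradient direction and the Armijo inequality at every step, and change only the search for the step sizes. The resulting method needs no tuning. It uses $o(\epsilon^{-1/2})$ evaluations from every initial point, and $o(\epsilon^{-3/8})$ when its limit is a local minimum, however degenerate. With restarts, $o(\epsilon^{-3/8})$ holds for every radially unbounded analytic function. Under a one-sided curvature condition the bound is $o(\epsilon^{-1/3})$, and we prove a matching lower bound for the admissible step sizes. At local minima the cost is polylogarithmic when the Łojasiewicz exponent $\alpha$ is at least $1/4$, and this threshold is sharp for admissible steps.

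## 1 Introduction

Training a neural network leads to a non-convex problem
$$\min_{\theta\in\mathbb R^N}\mathcal R(\theta).$$
Since global minimization is out of reach, one asks for a point with $\|\nabla\mathcal R(\theta)\|\le\epsilon$. The complexity of a method is the number of evaluations of $\mathcal R$ and $\nabla \mathcal R$ needed to find one.

**Armijo gradient descent.** We study iterations $\theta_{n+1}=\theta_n-\eta_n\nabla\mathcal R(\theta_n)$ whose steps $t=\eta_n>0$ satisfy the Armijo inequality [2]
$$\mathcal R(\theta-t\nabla\mathcal R(\theta))\le\mathcal R(\theta)-\tfrac t2\|\nabla\mathcal R(\theta)\|^2. \tag{1}$$

**Complexity bounds for analytic functions.** Let $\theta^*$ be a critical point of an analytic function. By Łojasiewicz's theorem [16], there are $c\in(0,1]$ and $\alpha\in(0,\frac12]$ such that
$$\|\nabla\mathcal R(\theta)\|\ge c\,|\mathcal R(\theta)-\mathcal R(\theta^*)|^{1-\alpha}\quad\text{near }\theta^*. \tag{2}$$
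This inequality gives the convergence of descent methods [1] and rates that depend on $\alpha$ [3]. Josz [13] obtained the gradient rate $o(n^{-1})$ for small steps. The result that we improve reaches this rate without tuning.

**Theorem 1.1 ([4, Section 3]).** *If $\mathcal R$ is analytic and radially unbounded, the Explicit-Implicit Armijo algorithm has complexity $\mathcal O(\epsilon^{-1})$, and $\min_{k<n}\|\nabla\mathcal R(\theta_k)\|=o(n^{-1})$.*

The constants depend on $\mathcal R$ and $\theta_0$, and so will ours. A remark in [4] argues that $\epsilon^{-1}$ is optimal. It relies on Nesterov's worst-case quadratics, whose dimension grows with the number of iterations, so it does not limit the rate on a fixed function.

**Acceleration by step sizes.** Under Lipschitz gradient and Hessian, He and Jiang [11] and Liu, Zeng and Zhang [15] obtain complexity $\epsilon^{-7/4}$ with Chebyshev-type steps. The second work loses a logarithm and keeps a sufficient decrease at each step.

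Davis, Drusvyatskiy and Jiang [8] alternate short steps with Polyak steps; see also [7]. They obtain a local complexity $\mathcal O(\ln^2(1/\epsilon))$ under fourth-order growth, provided the Hessian has constant rank on the solution set. Their method is not monotone, and it needs the optimal value or a lower bound on it.

Recursive schedules of long and short steps are due to Gear and Kevrekidis [10] for stiff equations and to Kelner et al. [14] for separable multiscale convex functions. We borrow this recursion and analyse it for coupled, indefinite and degenerate Hessians.

**Contributions.** The paper has two parts.

- Section 2 defines a nested backtracking and proves a descent inequality for it. Only the variation of the Hessian *relative to the Hessian itself* enters this inequality.
- Section 3 bounds that variation near the limit point, deduces the complexity (Theorem 3.1), and proves a lower bound (Theorem 3.2).

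The table lists the exponent $p$ in the complexity $\epsilon^{-p}$, up to logarithms. The first three rows translate the cited bounds by taking a function gap $\epsilon^{1/(1-\alpha)}$.

| Method | $p$ | $\sup_\alpha p$ |
|---|---|---|
| Standard descent [3, 4, 13] | $\frac{1-2\alpha}{1-\alpha}$ | $1$ |
| Chebyshev-type steps [11, 15] | $\max\left(\frac74-\frac1{1-\alpha},\frac14\right)$ | $3/4$ |
| Restarted momentum, convex case [18] | $\frac{1-2\alpha}{2(1-\alpha)}$ | $1/2$ |
| This paper, any limit | $\frac{(1-3\alpha)_+}{2(1-\alpha)}$ | $1/2$ |
| This paper, local minimum or restarts | $\frac{3(1-4\alpha)_+}{8(1-\alpha)}$ | $3/8$ |
| This paper, $\nabla^2\mathcal R\succeq-L_1\Vert\nabla\mathcal R\Vert I$ (tight) | $\frac{(1-4\alpha)_+}{3(1-\alpha)}$ | $1/3$ |

Our claims concern methods that move along the negative gradient. In fixed dimension one can also build Taylor models by finite differences and minimize them [5, 6]. Such methods can be faster, and our lower bound does not apply to them.

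**Assumption and notation.** Throughout, $\mathcal R$ is $C^4$, radially unbounded, and satisfies (2) at each critical point. This includes every function in Theorem 1.1. We set
$$\mathcal S=\{\mathcal R\le\mathcal R(\theta_0)\},\qquad \Delta=\mathcal R(\theta_0)-\min\mathcal R.$$
The constant $L\ge1$ bounds the operator norms of the derivatives of orders $1$ to $4$ on $\mathcal S+\overline B(0,1)$. The letter $C$ denotes constants that depend only on $\mathcal R$ and $\theta_0$.

## 2 Armijo under a relative bound on the Hessian

### 2.1 The nested backtracking Armijo

A step $\eta>0$ is **admissible** at $\theta$ if (1) holds for both $t=\eta$ and $t=\eta/2$. A **call** $B_\eta(\theta)$ returns $\theta-\eta'\nabla\mathcal R(\theta)$, where $\eta'$ is the first admissible step among $\eta,\eta/2,\eta/4,\dots$

A **pattern of size $m$** is a list $(\eta_1,n_1),\dots,(\eta_d,n_d)$ of integer powers of two such that
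$$1\le d\le N+1,\qquad 2^{-m}\le\eta_j\le2^m,\qquad n_j\ge1,\qquad \prod_j n_j\le(12m)^N.$$
A pattern defines **runs** $P_0,\dots,P_d$. We set $P_0(x)=x$. For $j\ge1$, the run $P_j(x)$ computes
$$y_0=P_{j-1}(x),\qquad y_{k+1}=P_{j-1}\big(B_{\eta_j}(y_k)\big)\quad(0\le k<2n_j), \tag{3}$$
and returns the middle point $y_{n_j}$. The first half of the run damps positive curvature at scale $1/\eta_j$. The second half detects negative curvature at that scale.

**Algorithm 1 (Nested Armijo).** Start from $\theta=\theta_0$. While $\|\nabla\mathcal R(\theta)\|>\epsilon$, perform the following **sweep**.

1. Set $m=1+\lceil\ln^2\|\nabla\mathcal R(\theta)\|\rceil$.
2. Execute $P_d(\theta)$ for every pattern of size $m$, in a fixed order. The point $\theta$ and the outputs of all calls are said to be *visited*. Stop as soon as a visited point has gradient norm at most $\epsilon$, and return it.
3. Replace $\theta$ by the first visited point of least value.

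Every visited point is joined to $\theta_0$ by admissible gradient steps, so it lies in $\mathcal S$. The algorithm uses no Hessian, no momentum and no constant of the problem. Our bounds count all evaluations, including those in discarded runs.

**Lemma 2.1.** *A completed sweep from $\theta$ decreases $\mathcal R$ by at least $\|\nabla\mathcal R(\theta)\|^2/(4L)$. A run $P_d$ makes at most $S:=3^{N+1}(12m)^N$ calls, and a sweep uses at most $Cm^{2N+3}$ evaluations.*

*Proof.* At a point of $\mathcal S$, a step $t\le1/L$ has length at most $1$, so Taylor's formula gives (1). The pattern $(1,1)$ calls $B_1(\theta)$, which accepts a step of at least $1/(2L)$. This gives the decrease.

By induction, $P_d$ makes $\prod_j(2n_j+1)-1\le S$ calls. Each call costs at most $Cm$ evaluations. There are at most $Cm^{N+1}(1+\ln m)^{N+1}\le Cm^{N+2}$ patterns. ∎

### 2.2 Descent inequality for one sweep

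Let $H=\nabla^2\mathcal R(\theta)$ and $\mu>0$. Replacing each eigenvalue $\lambda$ of $H$ by $\max(|\lambda|,\mu)$ defines
$$A=\max(|H|,\mu),\qquad \|v\|_A=\|A^{1/2}v\|. \tag{4}$$
The next result says that, as long as the Hessian is stable in this norm, a sweep behaves like a gradient step of size $1/\mu$, up to a power of $m$.

**Proposition 2.1.** *There is $m_0=m_0(N,L)$ with the following property. Consider a completed sweep from $\theta\in\mathcal S$ with $m\ge m_0$. Let $\mu,\gamma\in[e^{-4\sqrt m},1]$, $\rho>0$, $\mathcal E=\{y:\|y-\theta\|_A\le\rho\}$, and*
$$0<\delta\le m^{-2N-1}\min(\rho^2,\gamma^2/\mu).$$
*Assume that*
$$\|A^{-1/2}(\nabla^2\mathcal R(y)-H)A^{-1/2}\|\le\zeta:=m^{-N-1}\qquad\text{for all }y\in\mathcal E. \tag{5}$$
*Assume also that $\|\nabla\mathcal R(y)\|\ge\gamma$ at every visited $y\in\mathcal E$ with $\mathcal R(y)>\mathcal R(\theta)-\delta$. Then the sweep decreases $\mathcal R$ by at least $\delta$.*

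*Proof.* Suppose instead that every visited point has value above $\mathcal R(\theta)-\delta$. We select one pattern and derive a contradiction from its execution. "For large $m$" always refers to a threshold that depends only on $N$ and $L$.

**Part 1: the pattern.** List the distinct eigenvalues of $A$, together with $\mu$, in decreasing order. Cut the list wherever the ratio of two consecutive terms exceeds $12m$. This gives $d\le N+1$ groups, and the last one contains $\mu$.

Let $a_j$ and $b_j$ be the smallest and largest members of group $j$, and let $E_j$ be the sum of its eigenspaces. If the group has $r_j$ members, then
$$b_j/a_j\le(12m)^{r_j-1},\qquad b_{j+1}<a_j/(12m),\qquad b_d\le(12m)^N\mu.$$
For $j<d$ we have $|H|=A$ on $E_j$. Write $E_j=E_j^+\oplus E_j^-$ according to the sign of $H$.

Put $\beta=4^{-N-1}$ and choose powers of two with
$$\beta/2<\eta_jb_j\le\beta,\qquad mb_j/a_j\le n_j<2mb_j/a_j\ \ (j<d),\qquad n_d=1.$$
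Since $\sum_{j<d}r_j\le N$, we have $\prod n_j\le(12m)^N$. Since $e^{-4\sqrt m}\le b_j\le L$, this is a pattern of size $m$ for large $m$.

At a point $y$, write $g=\nabla\mathcal R(y)$ and $z=A^{1/2}g$. Let $z^{\ge j}$ be the projection of $z$ on $E_{\ge j}=E_j\oplus\dots\oplus E_d$. We call $y$ **$j$-relaxed** if
$$\|z\|\le2^{j-1}\|z^{\ge j}\|.$$
Every point is $1$-relaxed. We also set $U_j(y)=\|\max(A,b_j)^{-1}z\|$, so that
$$\|z^{\ge j}\|\le b_jU_j\le\|z\|,\qquad U_j\le U_{j+1}. \tag{6}$$

**Part 2: regular calls.** Let $r=\rho/S$. A call is **regular** if it accepts its first trial step and moves by at most $r$ in the norm $\|\cdot\|_A$. We claim that a call $B_{\eta_j}(y)$ is regular whenever $y$ is $j$-relaxed and all earlier calls of this pattern were regular.

Indeed, $\|y-\theta\|_A\le\rho-r$, and
$$\eta_j\|z\|^2\le4^N\eta_jb_j\|g\|^2\le\tfrac14\|g\|^2.$$
By (5), $\nabla^2\mathcal R\preceq2A$ on $\mathcal E$. So if $t\le\eta_j$ and $t\|z\|\le r$, then
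$$\mathcal R(y-tg)\le\mathcal R(y)-t\|g\|^2+t^2\|z\|^2\le\mathcal R(y)-\tfrac34t\|g\|^2.$$
All such $t$ are therefore admissible.

Suppose that $\eta_j\|z\|>r$. Choose $t=2^{-i}\eta_j$ with $r/2<t\|z\|\le r$. The accepted step is at least $t$, so by (1) it decreases $\mathcal R$ by at least
$$\tfrac t2\|g\|^2\ge2t^2\|z\|^2>r^2/2.$$
This is at least $\delta$ for large $m$, which we have excluded. Hence $\eta_j\|z\|\le r$, and the call is regular.

**Part 3: linearization.** Consider a regular call from $y$ to $y^+$ with step $t$. Integrating the Hessian along the segment and using (5) gives
$$z(y^+)=(I-tH)z(y)+Ae,\qquad\|e\|\le\zeta t\|z(y)\|. \tag{7}$$
For $t=\eta_j$, (6) and (7) give
$$U_j(y^+)\le U_j(y)+2\eta_j\|z(y)\|\le2\|z(y)\|/b_j. \tag{8}$$

Next, consider a path of regular calls from $x$ to $x'$ with steps $t_i$. Its *duration* is $\sum t_i$. Its *length* $\ell$ is the sum of the $A$-norms of its displacements. Put $\Pi=\prod_i(I-t_iH)$. If the duration is at most $2\eta_j$, every partial product has norm at most $e^{2\beta}\le2$ on $E_{\ge j}$. Projecting (7) on $E_{\ge j}$ and iterating yields
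$$\|z^{\ge j}(x')-\Pi z^{\ge j}(x)\|\le2\zeta b_j\ell. \tag{9}$$

**Part 4: induction on the level.** Define $\kappa_0=1$ and $\kappa_j=2^{N+6}n_j\kappa_{j-1}$. For large $m$, we have $\kappa_j\zeta\le\beta$ for all $j<d$. We prove the following statement for $0\le j<d$.

> $(C_j)$ If a run $P_j(x)$ begins when all earlier calls have been regular, then all its calls are regular and its output is $(j+1)$-relaxed. The path from $x$ to this output has duration at most $\eta_{j+1}$ and length at most $\kappa_jU_{j+1}(x)$.

The statement $(C_0)$ is trivial. Assume $(C_{j-1})$, write $n=n_j$, and consider the points (3). By $(C_{j-1})$ and Part 2, all calls of the run are regular and $y_0,\dots,y_{2n}$ are $j$-relaxed. The duration of the path to $y_n$ is at most
$$3n\eta_j<6m\beta/a_j<\beta/(2b_{j+1})<\eta_{j+1}.$$

Let $s_k,u_k,v_k$ be the norms of the projections of $z(y_k)$ on $E_j^+$, $E_j^-$ and $E_{\ge j+1}$. Put $Z_k=s_k+u_k+v_k$. The point $y_k$ is $j$-relaxed and lies in $\mathcal E\cap\mathcal S$, so its gradient norm is in $[\gamma,L]$. Hence
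$$2^{-N}e^{-6\sqrt m}\le2^{-N}\|z(y_k)\|\le Z_k\le2L^{3/2}. \tag{10}$$

By (8) and $(C_{j-1})$, the path from $y_k$ to $y_{k+1}$ has duration at most $2\eta_j$ and length
$$\ell_k\le3\cdot2^N\kappa_{j-1}Z_k/b_j. \tag{11}$$
Set $\sigma=\eta_ja_j$ and $\xi=\sigma/m$. The choice of $n$ gives
$$n\sigma>m\beta/2,\qquad\beta/2<n\xi<2\beta\le1/8.$$
The error in (9) along this path is then at most
$$6\cdot2^N\kappa_{j-1}\zeta Z_k\le\frac{\beta}{4n}Z_k\le\frac\xi2Z_k.$$

The corresponding product $\Pi$ contains the factor $I-\eta_jH$, and all its factors are positive on $E_{\ge j}$. Its eigenvalues thus lie in $(0,1-\sigma]$ on $E_j^+$ and in $[1+\sigma,\infty)$ on $E_j^-$. On $E_{\ge j+1}$,
$$\|\Pi-I\|\le e^{2\eta_jb_{j+1}}-1\le e^{\xi/6}-1\le\xi/2.$$
For $0\le k<2n$ we conclude that
$$s_{k+1}\le(1-\sigma)s_k+\xi Z_k,\qquad u_{k+1}\ge(1+\sigma)u_k-\xi Z_k,\qquad|v_{k+1}-v_k|\le\xi Z_k. \tag{12}$$

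**Part 5: the middle point is relaxed.** We use the invariant cone argument of hyperbolic dynamics, with $m\ge10$.

Suppose that $4u_k\ge s_k+v_k$ for some $k\le n$. Then $Z_k\le5u_k$, and (12) gives
$$4u_{k+1}-s_{k+1}-v_{k+1}\ge4\sigma u_k-6\xi Z_k\ge0,\qquad u_{k+1}\ge(1+\sigma/2)u_k.$$
The inequality therefore persists up to index $2n$, and $Z_{2n}\ge e^{m\beta/8}Z_k/5$. This contradicts (10) for large $m$. Hence
$$Z_k\le\tfrac54(s_k+v_k)\qquad(0\le k\le n). \tag{13}$$
By (12) and (13), $s_k+v_k$ grows by a factor of at most $1+\frac52\xi$ at each of these indices. Thus
$$Z_k\le\tfrac54e^{5/16}Z_0\le2Z_0\qquad(0\le k\le n). \tag{14}$$

If $v_k\ge2s_k$ for some $k<n$, then $Z_k\le2v_k$ by (13), and
$$v_{k+1}-2s_{k+1}\ge\sigma v_k-3\xi Z_k\ge0.$$
So $v_n<2s_n$ would force $v_k<2s_k$ for all $k\le n$. In that case $Z_k\le4s_k$ and $s_{k+1}\le(1-\sigma/2)s_k$, whence $Z_n\le4e^{-m\beta/4}Z_0$. This again contradicts (10). Therefore $v_n\ge2s_n$, and
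$$\|z(y_n)\|\le2^{j-1}Z_n\le2^jv_n.$$
The output $y_n$ is $(j+1)$-relaxed.

It remains to bound the length. Applying (9) to the path from $x$ to $y_0$, and using (6), we get
$$Z_0\le\sqrt3\,(2+2\zeta\kappa_{j-1})\,b_jU_j(x)\le4b_jU_j(x).$$
By (11) and (14), the path from $x$ to $y_n$ has length at most
$$(1+24\cdot2^Nn)\,\kappa_{j-1}U_j(x)\le\kappa_jU_{j+1}(x).$$
This proves $(C_j)$.

**Part 6: the long step.** By $(C_{d-1})$, the point $P_{d-1}(\theta)$ is $d$-relaxed and lies in $\mathcal E$. By Part 2, the next call accepts $\eta_d$. It decreases $\mathcal R$ by at least
$$\frac{\eta_d\gamma^2}2\ge\frac{\beta\gamma^2}{4(12m)^N\mu}.$$
This is at least $\delta$ for large $m$, a contradiction. ∎

## 3 Armijo for analytic functions

### 3.1 Convergence of Nested Armijo

The tolerance enters only the stopping test. Every execution is therefore an initial part of the execution with $\epsilon=0$. If that execution stops, it returns a critical point $\theta^*$ and the complexity is bounded independently of $\epsilon$. In the proofs of the upper bounds we may thus assume that it does not stop. We denote by $\vartheta_k$ the starting point of its $k$-th sweep.

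**Lemma 3.1.** *The sequence $(\vartheta_k)$ converges to a critical point $\theta^*$, and $\mathcal R(\vartheta_k)>\mathcal R(\theta^*)$ for all $k$.*

*Proof.* We follow [1]. By Lemma 2.1, $\nabla\mathcal R(\vartheta_k)\to0$, so $(\vartheta_k)$ has a critical cluster point $\theta^*$. Concatenate the paths from $\vartheta_k$ to $\vartheta_{k+1}$ into one sequence $(\theta_n)$. The gaps $e_n=\mathcal R(\theta_n)-\mathcal R(\theta^*)$ decrease strictly to $0$.

Fix a ball around $\theta^*$ on which (2) holds. When $\theta_n$ is in this ball, concavity, (1) and (2) give
$$e_n^\alpha-e_{n+1}^\alpha\ge\alpha e_n^{\alpha-1}(e_n-e_{n+1})\ge\tfrac{c\alpha}2\|\theta_{n+1}-\theta_n\|.$$
For some $n$, the quantity $\|\theta_n-\theta^*\|+\frac2{c\alpha}e_n^\alpha$ is smaller than the radius of the ball. From that index on, the sequence stays in the ball and has finite length. ∎

### 3.2 The third derivative near the limit

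We distinguish three cases.

- **(a)** Nothing more is assumed.
- **(b)** The limit $\theta^*$ is a local minimum.
- **(c)** For some $L_1\geq 0$, we have $\nabla^2\mathcal R\succeq-L_1\|\nabla\mathcal R\|\,I$ near $\theta^*$.

**Remark 3.1.** Condition (c) is a one-sided form of $(L_0,L_1)$ smoothness with $L_0=0$. It holds when $\mathcal R=F\circ\Phi$, where $F$ is a convex $C^2$ loss and $\Phi$ is a $C^2$ map whose differential at $\theta^*$ is onto. Indeed, near $\theta^*$ we then have $\nabla^2\mathcal R\succeq-C\|\nabla F(\Phi)\|I$ and $\|\nabla F(\Phi)\|\le C\|\nabla\mathcal R\|$.

Let $\theta\in\mathcal S$ satisfy $h:=\mathcal R(\theta)-\mathcal R(\theta^*)\in(0,1]$, and let $\gamma\in[h^{1-\alpha},h^{1/2}]$. The decrease that we aim for is
$$D=\begin{cases}\min(h,\gamma^{3/2})&\text{in case (a)},\\ \min(h,\gamma^{3/2}h^{-1/8})&\text{in case (b)},\\ \min(h,\gamma^{4/3})&\text{in case (c)}.\end{cases}\tag{15}$$
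In all cases $\gamma^2\le D\le\gamma^{4/3}$. In case (b), the upper bound follows from $D^9\le(\gamma^{3/2}h^{-1/8})^8h=\gamma^{12}$.

Set $\mu=\gamma^2/D$ and define $A$ by (4). Then
$$h\le\mu\le1,\qquad D\le\mu^2,\qquad \|v\|_A^2\le D\ \Longrightarrow\ \|v\|\le D/\gamma\le D^{1/4}. \tag{16}$$

The next lemma is a self-concordance estimate in the spirit of [17]. In case (b) it rests on the idea, used by Fefferman and Phong [9], that the even Taylor terms of a non-negative function control the odd ones.

**Lemma 3.2.** *Let $\theta$ be close enough to $\theta^*$, with $\|\nabla\mathcal R(\theta)\|^2\le D$, and let $T=\nabla^3\mathcal R(\theta)$. Then*
$$|T[u,v,w]|\le CD^{-1/2}\|u\|_A\|v\|_A\|w\|_A\qquad\text{for all }u,v,w.$$
*Neither $C$ nor the required closeness depends on $\gamma$.*

*Proof.* By polarization, it suffices to show that $|T[v,v,v]|\le CD$ whenever $\|v\|_A^2\le D$.

*Case (a).* By (16), $|T[v,v,v]|\le LD^3/\gamma^3\le LD$.

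*Case (b).* Let $u=(h/D)^{1/3}v$. By (15) and (16),
$$|u^\top Hu|\le h^{2/3}D^{1/3}\le h,\qquad\|u\|^4\le h^{4/3}D^{8/3}\gamma^{-4}\le h.$$
Put $\omega(t)=t\,\nabla\mathcal R(\theta)\cdot u+\frac{t^3}6T[u,u,u]$. For $|t|\le1$, the point $\theta+tu$ is close to the local minimum $\theta^*$. Taylor's formula then gives
$$0\le\mathcal R(\theta+tu)-\mathcal R(\theta^*)\le\omega(t)+h+\tfrac h2+\tfrac{Lh}{24}.$$
Since $\omega$ is odd, $|\omega|\le2Lh$ on $[-1,1]$. Hence
$$|T[u,u,u]|=8\,|\omega(1)-2\omega(\tfrac12)|\le48Lh,$$
that is, $|T[v,v,v]|\le48LD$.

*Case (c).* We have $\|Hv\|^2\le LD$ and $\|v\|^2\le\sqrt D$. Thus $\|\nabla\mathcal R(\theta\pm v)\|\le3L\sqrt D$. Condition (c) and Taylor's formula give
$$-3LL_1D\le v^\top\nabla^2\mathcal R(\theta\pm v)\,v\le D\pm T[v,v,v]+\tfrac L2D.$$
The two signs together give the bound. ∎

### 3.3 Decrease during a late sweep

**Lemma 3.3.** *There is $k_0$, independent of $\epsilon$, with the following property. Let $k\ge k_0$, and suppose that the sweep from $\theta=\vartheta_k$ is completed at tolerance $\epsilon$. Define $D$ by (15) with*
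$$h=\mathcal R(\vartheta_k)-\mathcal R(\theta^*),\qquad\gamma=\max\Big(h^{1-\alpha},\frac{\epsilon}{2\sqrt L}\Big).$$
*Then $h\le1$, and the sweep decreases $\mathcal R$ by at least $m^{-4N-5}D$.*

*Proof.* As $k\to\infty$, we have $\theta\to\theta^*$, $h\to0$ and $m\to\infty$. Every condition below on the size of $k$ involves only these three quantities.

Lemmas 2.1 and 3.1 give
$$\epsilon<\|\nabla\mathcal R(\theta)\|\le2\sqrt{Lh}. \tag{17}$$
So $\gamma\in[h^{1-\alpha},h^{1/2}]$, as required for (15). If $\|\nabla\mathcal R(\theta)\|^2>D$, Lemma 2.1 gives a decrease of at least $D/(4L)$, which suffices for large $k$.

Otherwise Lemma 3.2 applies. We use Proposition 2.1 with $\mu=\gamma^2/D$, with gradient bound $\gamma'=c\gamma/2$, and with
$$\rho=m^{-N-2}\sqrt D,\qquad\delta=m^{-2N-1}\rho^2=m^{-4N-5}D.$$
Its hypotheses hold for large $k$, for the following reasons.

- By (17), $\|\nabla\mathcal R(\theta)\|\le h^{1/3}$, so $h\ge e^{-3\sqrt m}$. Both $\mu$ and $\gamma'$ lie in $[ch/2,1]\subset[e^{-4\sqrt m},1]$.
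- We have $\gamma'^2/\mu=c^2D/4\ge\rho^2$.
- For $\|u\|_A\le\rho$, Taylor's formula, Lemma 3.2 and (16) give
$$\|A^{-1/2}(\nabla^2\mathcal R(\theta+u)-H)A^{-1/2}\|\le\frac{C\rho}{\sqrt D}+\frac{L\rho^2}{2\mu^2}\le Cm^{-N-2}\le m^{-N-1}.$$
- By (16), $\mathcal E\subset\overline B(\theta,h^{1/4})$, so (2) holds on $\mathcal E$. Also $\delta\le h/2$. A visited point of $\mathcal E$ with value above $\mathcal R(\theta)-\delta$ therefore has gradient norm at least $c(h/2)^{1-\alpha}$. That norm also exceeds $\epsilon$, because the sweep is completed. It is thus at least $\gamma'$. ∎

### 3.4 Results

**Theorem 3.1.** *Let $\mathcal R$ be radially unbounded and analytic, or more generally satisfy the assumption of Section 1. Let $\theta_0\in\mathbb R^N$. With $\epsilon=0$, Algorithm 1 reaches or converges to a critical point $\theta^*$. Let $\alpha$ be an exponent for which (2) holds at $\theta^*$. For every $\epsilon\in(0,\frac12]$, the algorithm finds a point with $\|\nabla\mathcal R\|\le\epsilon$ within*
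$$C\,\epsilon^{-p}\ln^{12N+17}(1/\epsilon)$$
*evaluations of $\mathcal R$ and $\nabla\mathcal R$, where*
$$p=\begin{cases}\dfrac{(1-3\alpha)_+}{2(1-\alpha)}&\text{always},\\[2mm] \dfrac{3(1-4\alpha)_+}{8(1-\alpha)}&\text{if }\theta^*\text{ is a local minimum},\\[2mm] \dfrac{(1-4\alpha)_+}{3(1-\alpha)}&\text{if }\nabla^2\mathcal R\succeq-L_1\|\nabla\mathcal R\|I\text{ near }\theta^*.\end{cases}$$

*Proof.* Consider a completed sweep with $k\ge k_0$, in the notation of Lemma 3.3. Since $h\le\gamma^{1/(1-\alpha)}$, formula (15) gives $h/D\le\max(1,\gamma^{-p'})$. In the three cases, $p'$ equals
$$\frac32-\frac1{1-\alpha},\qquad\frac32-\frac9{8(1-\alpha)},\qquad\frac43-\frac1{1-\alpha}.$$
The positive part of $p'$ is $p$. As $\epsilon/(2\sqrt L)\le\gamma\le1$, we obtain $h/D\le C\epsilon^{-p}$.

At the start of any sweep, $\epsilon<\|\nabla\mathcal R\|\le L$, so $m\le C\ln^2(1/\epsilon)$. By Lemma 3.3, the gaps $h_k=\mathcal R(\vartheta_k)-\mathcal R(\theta^*)$ satisfy
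$$h_{k+1}\le\Big(1-\frac{\epsilon^p}{C\ln^{8N+10}(1/\epsilon)}\Big)h_k.$$
Moreover $\epsilon^2/(4L)<h_k\le1$ by (17). The number of sweeps is therefore at most
$$k_0+2+C\epsilon^{-p}\ln^{8N+11}(1/\epsilon).$$
By Lemma 2.1, each sweep costs at most $C\ln^{4N+6}(1/\epsilon)$ evaluations. ∎

**Corollary 3.1.** *With $\epsilon=0$, the smallest gradient norm found within $n$ evaluations is $o(n^{-2})$ in case (a), $o(n^{-8/3})$ in case (b), and $o(n^{-3})$ in case (c).*

*Proof.* Since $\alpha>0$, the exponent $p$ is strictly below $\frac12$, $\frac38$ and $\frac13$ respectively. Absorb the logarithm by increasing $p$ slightly, then invert the bound. ∎

The exponent $3/8$ is available without any assumption on the limit, in two ways.

**Corollary 3.2.** *There is $\Delta_0>0$, depending only on $\mathcal R$, such that case (b) holds whenever $\Delta<\Delta_0$.*

*Moreover, run copies $i=1,2,\dots$ of Algorithm 1 from a fixed dense sequence of initial points. Give copy $i$ the evaluations whose index is an odd multiple of $2^{i-1}$. This restarted method has complexity $o(\epsilon^{-3/8})$ on every radially unbounded analytic function.*

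*Proof.* Suppose that critical values above $\min\mathcal R$ accumulated at $\min\mathcal R$. The corresponding critical points would accumulate at a global minimum, contradicting (2). So for some $\Delta_0>0$, every critical point in the open set $\{\mathcal R<\min\mathcal R+\Delta_0\}$ is a global minimum. This proves the first claim.

Some copy $i$ starts in this open set. Theorem 3.1 applies to it in case (b), and sharing the evaluations multiplies its cost by at most $2^i$. ∎

**Remark 3.2.** At a local minimum with $\alpha\ge\frac14$, the complexity is polylogarithmic. In contrast with [8], every step satisfies the Armijo inequality, the optimal value is not used, and the rank of the Hessian may vary along the minimizers. For example, minima of the form $(xy)^2$ are covered. Where [8] applies, its power of the logarithm is much smaller than ours.

We finally show that the exponent in case (c) and the threshold $\alpha=\frac14$ cannot be improved by another choice of admissible steps. For $q>4$, let
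$$\mathcal R_q(x,y)=(y-x^2)^2+|x|^q.$$
The quartic version of this function is the motivating example of [8]. Jarre [12] used Rosenbrock-type valleys to bound from below the number of segments in a descent path.

Write $s=y-x^2$. From $\partial_y\mathcal R_q=2s$ and $|\partial_x\mathcal R_q+2x\,\partial_y\mathcal R_q|=q|x|^{q-1}$, we get
$$\|\nabla\mathcal R_q\|\ge\max\big(2|s|,\,|x|^{q-1}\big)\qquad\text{for }|x|\le1. \tag{18}$$
The origin is the only critical point. It is a global minimum and satisfies (2) with $\alpha=1/q$. It also satisfies (c), by Remark 3.1. The function is $C^4$ and radially unbounded, and it is a polynomial when $q$ is an even integer.

**Theorem 3.2.** *Let $0<\alpha<\frac14$ and $q=1/\alpha$. There are an initial point $\theta_0$ and $c_q>0$ such that every sequence of admissible gradient steps on $\mathcal R_q$ from $\theta_0$ satisfies*
$$\|\nabla\mathcal R_q(\theta_n)\|\le\epsilon\quad\Longrightarrow\quad n+1\ge c_q\,\epsilon^{-\frac{1-4\alpha}{3(1-\alpha)}}.$$
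*This holds even if the steps are chosen with full knowledge of the function.*

*Proof.* Take $\theta_0=(x_0,x_0^2)$, with $x_0\in(0,1]$ to be fixed below. Since $\mathcal R_q$ decreases, all iterates have $|x|\le x_0$. We follow the quantity $V=|x|-4|s|$.

Consider one step from $(x,s)$ to $(x_+,s_+)$, with $x\ne0$. Put $\ell=|x_+-x|$ and $\gamma=q|x|^{q-1}\le q$. By convexity of $|x|^q$, any point $\theta'$ of the segment, with coordinate $s'$, satisfies
$$\mathcal R_q(\theta)-\mathcal R_q(\theta')\le s^2-s'^2+\gamma\ell. \tag{19}$$

*First case: $|s|\ge2\gamma$.* By (1) and (18), the step decreases $\mathcal R_q$ by at least $|s|\ell$. Then (19) gives
$$\tfrac12|s|\ell\le s^2-s_+^2\le2|s|\,(|s|-|s_+|).$$
Hence $\ell\le4(|s|-|s_+|)$, and $V_+\ge V$.

*Second case: $|s|<2\gamma$.* Let $s_{1/2}$ be the coordinate of the midpoint of the segment. By admissibility, neither the midpoint nor the endpoint has a larger value than the starting point. By (19), the numbers $|s|$, $|s_{1/2}|$ and $|s_+|$ are all at most $\sqrt{4\gamma^2+\gamma\ell}$. Along a straight segment,
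$$s-2s_{1/2}+s_+=-\ell^2/2.$$
It follows that $\ell^4\le256\gamma^2+64\gamma\ell$. As $\gamma\le q$, both $\ell$ and $|s_+|$ are at most a constant times $\gamma^{1/3}$. With $\nu=(q-1)/3>1$, we obtain
$$V_+\ge\psi(|x|),\qquad\psi(t):=t-C_qt^\nu,$$
where $C_q$ depends only on $q$.

Now fix $x_0$ so small that $\psi$ is increasing on $[0,x_0]$ and $C_qx_0^{\nu-1}\le\frac12$. Define $w_0=x_0$ and $w_{n+1}=\psi(w_n)$. The two cases give, by induction,
$$|x_n|\ge V_n\ge w_n>0.$$
Furthermore,
$$w_{n+1}^{1-\nu}=w_n^{1-\nu}\,(1-C_qw_n^{\nu-1})^{1-\nu}\le w_n^{1-\nu}+C.$$
So $w_n\ge C^{-1}(n+1)^{-3/(q-4)}$. By (18),
$$\|\nabla\mathcal R_q(\theta_n)\|\ge C^{-1}(n+1)^{-3(q-1)/(q-4)}.$$
The claim follows because $\frac{q-4}{3(q-1)}=\frac{1-4\alpha}{3(1-\alpha)}$. ∎

## 4 Conclusion

The results can be summarized in two points.

- On radially unbounded analytic functions, the choice of Armijo steps alone lowers the complexity $\mathcal O(\epsilon^{-1})$ of [4] to $o(\epsilon^{-1/2})$. It lowers it to $o(\epsilon^{-3/8})$ at local minima or with restarts.
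- Under the one-sided curvature condition, the optimal exponent for admissible gradient steps is exactly $\frac{(1-4\alpha)_+}{3(1-\alpha)}$. At local minima, such steps can guarantee a polylogarithmic cost if and only if $\alpha\ge\frac14$.

We do not know whether the exponent of case (c) holds for every analytic function, nor whether Theorem 3.2 survives without the test at the half step. Our constants are not explicit in $\Delta$, and the constant for restarts includes the cost of finding a good initial point. Finally, the power of the logarithm grows with $N$, so Algorithm 1 is not a practical training method in its present form.

## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16 (2005)
2. Armijo, L.: Minimization of functions having Lipschitz continuous first partial derivatives. Pacific J. Math. 16 (1966)
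3. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. 116 (2009)
4. Bensaid, B.: Complexities of Armijo-like algorithms in Deep Learning context. arXiv preprint (2024)
5. Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., Toint, Ph.L.: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program. 163 (2017)
6. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization. SIAM J. Optim. 22 (2012)
7. Davis, D., Drusvyatskiy, D.: A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393 (2026)
8. Davis, D., Drusvyatskiy, D., Jiang, L.: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Math. Program. (2025), arXiv:2409.19791
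9. Fefferman, C., Phong, D.H.: On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA 75 (1978)
10. Gear, C.W., Kevrekidis, I.G.: Telescopic projective methods for parabolic differential equations. J. Comput. Phys. 187 (2003)
11. He, C., Jiang, X.: Gradient descent achieves $\mathcal O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917 (2026)
12. Jarre, F.: On Nesterov's smooth Chebyshev–Rosenbrock function. Optim. Methods Softw. 28 (2013)
13. Josz, C.: Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program. 202 (2023)
14. Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., Yuan, H.: Big-step-little-step: efficient gradient methods for objectives with multiple scales. COLT (2022)
15. Liu, Y., Zeng, Z., Zhang, J.: Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931 (2026)
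16. Łojasiewicz, S.: Une propriété topologique des sous-ensembles analytiques réels. In: Les Équations aux Dérivées Partielles. CNRS (1963)
17. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
18. Roulet, V., d'Aspremont, A.: Sharpness, restart, and acceleration. SIAM J. Optim. 30 (2020)
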